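# Cosine Similarity Meets Momentum: A $\kappa^{3/4}$ Law for AdamX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdamX optimizer multiplies a momentum step by $\exp(\lambda c_t)$, where $c_t$ is the cosine between consecutive gradients. We ask how much of the acceleration due to momentum survives this multiplier, and answer the question up to constants for quadratics with a frozen denominator. For fixed $\lambda>0$ and momentum $\beta\to1$, the largest learning rate that gives convergence from every optimizer state has order $(1-\beta)^{-1/3}/L$, compared with $(1-\beta)^{-1}/L$ without the multiplier. With optimal tuning, the worst-case number of iterations per digit of accuracy is $\Theta(\kappa^{3/4})$ instead of $\Theta(\sqrt\kappa)$. The cause is a self-sustaining resonance among three frequencies, which also produces non-convergent trajectories of the full algorithm. Clipping the cosine at zero restores the accelerated rate.

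## 1 Introduction

Momentum accelerates gradient descent by permitting large learning rates. On quadratics with curvatures in $[\mu,L]$, a step along an exponential moving average of the gradients is stable exactly when $\eta L<2(1+\beta)/(1-\beta)$. Tuning $\eta$ and $\beta$ together reduces the iteration count from order $\kappa=L/\mu$ to order $\sqrt\kappa$ [13]. Cohen et al. [6] found empirically that this threshold, applied to Adam with a frozen denominator, describes full-batch neural network training.

Gradient alignment is a second way to choose step lengths. It underlies hypergradient descent [2, 5] and GALA [10]. Caldas, Belo and Soares [4] combine the two ideas in AdamX, which multiplies the AMSGrad update [14] by a bounded function of the cosine between consecutive gradients. Their $O(\sqrt T)$ regret theorem concerns a variant with no momentum and non-increasing steps, so it does not address how the two ideas interact.

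Several obstructions to momentum methods are known. Heavy ball fails to accelerate on general smooth strongly convex functions [8], and its worst-case behavior there has recently been determined sharply [9, 12]. Those examples need non-quadratic objectives. Adam can cycle on quadratics because its denominator responds to the gradients [3, 7]. Closest to our mechanism, Banman et al. [1] showed that periodic covariate shift can make momentum diverge through parametric resonance. There the forcing comes from the data. Here the objective is one fixed quadratic and the denominator is constant, so the trajectory must generate its own forcing. We know of no earlier sharp stability or complexity bound for momentum with a cosine controller.

We make three contributions. First, we prove a dimension-free convergence bound with momentum and the raw multiplier both present. Second, we construct resonant trajectories in dimension six that match it. Together these give, uniformly for bounded $\lambda$, the stability threshold and the optimal number of iterations per digit:

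$$
\eta L\asymp\min\Big\{\frac1{1-\beta},\ \frac{1}{\lambda^{2/3}(1-\beta)^{1/3}}\Big\},
\qquad
\Theta\big(\sqrt\kappa+\sqrt\lambda\,\kappa^{3/4}\big).
$$

Third, we transfer the resonance to the full AdamX algorithm, and show that a one-sided controller removes it from the frozen iteration.

## 2 Method

**Assumption 1 (Quadratic objective).** The objective is $f(\theta)=\frac12\theta^\top A\theta$ on $\mathbb R^d$, where $A$ is symmetric and $0\prec\mu I\preceq A\preceq LI$.

AdamX divides its bias-corrected momentum by $\sqrt{\tilde v_t}+\epsilon$, where the envelope $\tilde v_t$ is the running maximum of the bias-corrected second moments $\hat v_t$. The envelope does not move while the squared gradients stay below it. We therefore study *frozen AdamX*, which has a constant scalar denominator absorbed into $\eta$, one parameter group, and no bias correction:

$$
g_t=A\theta_t,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\eta\gamma_tm_t\qquad(t\ge1). \tag{1}
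$$

Here $\eta>0$, $\beta\in[0,1)$, $\lambda\ge0$, and

$$
\gamma_t=e^{\lambda c_t},\qquad c_t=\langle u_t,u_{t-1}\rangle,\qquad u_t=g_t/\|g_t\|,
$$

with $u_t=0$ if $g_t=0$. The initial state is $(\theta_1,m_0,g_0)$. The usual start, with $\gamma_1=1$, corresponds to $m_0=g_0=0$.

**Stability and rate.** A tuning $(\eta,\beta)$ is *stable* if $\theta_t\to0$ for every dimension, every $A$ in Assumption 1, and every initial state. Taking the supremum over the same data, define

$$
\varrho(\eta,\beta)=\sup\ \limsup_{t\to\infty}\|\theta_t\|^{1/t},\qquad \varrho^\star=\inf_{\eta,\beta}\varrho(\eta,\beta).
$$

The optimal asymptotic number of iterations per digit has order $1/(1-\varrho^\star)$.

**Oscillator form.** Put

$$
\delta=1-\beta,\qquad p_t=m_t/\delta,\qquad B=\eta e^\lambda\delta A,\qquad \sigma_t=e^{-\lambda(1-c_t)}\in[e^{-2\lambda},1].
$$

The spectrum of $B$ lies between $b_\mu=\eta e^\lambda\delta\mu$ and $b_L=\kappa b_\mu$. Iteration (1) is equivalent to

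$$
p_t=\beta p_{t-1}+g_t,\qquad g_{t+1}=g_t-\sigma_tBp_t. \tag{2}
$$

Eliminating $g_t$ gives

$$
p_{t+1}-(1+\beta)p_t+\beta p_{t-1}=-\sigma_tBp_t. \tag{3}
$$

This is a damped oscillator whose stiffness is modulated by the controller. A rough count suggests the exponents. A gradient oscillating at frequency $\omega$ typically turns by an angle of order $\omega$ per step. The stiffness then varies by a fraction $\lambda\omega^2$, which can change the energy by a fraction $\lambda\omega^3$ per step, while damping removes a fraction $\delta$. Section 3 proves that the net gain is never of larger order. Section 4 proves that a gain of this order can be sustained forever.

## 3 Convergence Guarantees for Frozen AdamX

**Scope of the analysis.** This section assumes $\delta\le1/4$ and allows any dimension and initial state. The gradient may pass near zero and turn by a large angle, so $1-c_t$ need not be small at any given step. We control it by a telescoping estimate.

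For $0<b\le1$ and scalars $g,p$, define

$$
r(b)=\min\{\delta,\,b/\delta\},\qquad q_b(g,p)=g^2+(b-r(b))\,gp+\beta bp^2 .
$$

**Lemma 1 (One-step energy bound).** *We have $\frac12\max\{g^2,bp^2\}\le q_b(g,p)\le\frac32(g^2+bp^2)$. If $P=\beta p+g$ and $0<\sigma\le1$, then*

$$
q_b(g-\sigma bP,P)\le\big(1-\tfrac12r(b)\big)\,q_b(g,p)+2(1-\sigma)\,bgP .
$$

*Proof.* Write $r=r(b)$ and $q=q_b(g,p)$. Both $b$ and $r$ lie in $[0,\sqrt b]$, so $|b-r|\le\sqrt b$. Together with $\beta\ge3/4$, this gives the two-sided bound. Expanding gives

$$
q_b(g-bP,P)=\beta q+(\delta-r)(g^2-bP^2). \tag{4}
$$

If $r=\delta$, the right side is $(1-r)q$. Otherwise $b=\delta r$, so $0\le(1+2\beta)b\le r$. Using $\beta+\beta^2\ge1$, we get

$$
\begin{aligned}
q-(g^2-bP^2)&=bg^2+\big((1+2\beta)b-r\big)gp+(\beta+\beta^2)bp^2\\
&\ge-r|gp|+r\delta p^2\ \ge\ -\frac{r}{4\delta}g^2\ \ge\ -\frac r{2\delta}q .
\end{aligned}
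$$

Hence (4) is at most $\big[\beta+(\delta-r)(1+\frac r{2\delta})\big]q\le(1-r/2)q$. Finally,

$$
q_b(g-\sigma bP,P)-q_b(g-bP,P)=(1-\sigma)bP\,(2g-\sigma bP-rP)\le2(1-\sigma)bgP .\qquad\square
$$

Work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i\le1$, and set

$$
q_{t,i}=q_{b_i}(g_{t,i},p_{t-1,i}),\qquad V_t=\sum_iq_{t,i},\qquad U_t=\sum_ib_iq_{t,i},\qquad w_t=-Bp_t .
$$

Then $g_{t+1}=g_t+\sigma_tw_t$ and $w_t=\beta w_{t-1}-Bg_t$. Lemma 1 gives

$$
V_{t+1}\le V_t-\frac12\sum_ir(b_i)q_{t,i}-2(1-\sigma_t)\langle g_t,w_t\rangle . \tag{5}
$$

The next lemma is a discrete form of the classical virial (Morawetz) argument, in which turning increases radial velocity.

**Lemma 2 (Turning bound).** *Suppose $\delta\le\omega\le1$ and $\|B\|\le\omega^2$. Let $M_t=\|w_t\|\langle u_t,w_t\rangle$. For $t\ge2$,*

$$
(1-c_t)\|g_t\|\|w_t\|\le M_t-M_{t-1}+12\,\omega U_t,\qquad |M_{t-1}|\le2U_t .
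$$

*Proof.* The identity

$$
\langle u_t-u_{t-1},\,g_t-g_{t-1}\rangle=(1-c_t)(\|g_t\|+\|g_{t-1}\|)
$$

holds even if a gradient vanishes. Since $g_t-g_{t-1}=\sigma_{t-1}w_{t-1}$ with $0<\sigma_{t-1}\le1$, it implies $(1-c_t)\|g_t\|\le\langle u_t-u_{t-1},w_{t-1}\rangle$. Multiplying by $\|w_t\|$ gives

$$
(1-c_t)\|g_t\|\|w_t\|\le M_t-M_{t-1}+(\|w_t\|+\|w_{t-1}\|)\,\|w_t-w_{t-1}\| .
$$

By Lemma 1, $\|w_{t-1}\|^2\le2U_t$ and $\|Bg_t\|^2\le2\omega^2U_t$. Therefore, for every $t\ge1$,

$$
\|w_t\|\le2\sqrt{2U_t},\qquad \|w_t-w_{t-1}\|\le\delta\|w_{t-1}\|+\|Bg_t\|\le2\omega\sqrt{2U_t}. \tag{6}
$$

Both claims follow. $\square$

**Theorem 1 (Linear convergence).** *Suppose Assumption 1 holds, $\delta\le1/4$, and some $\omega\in[\delta,1]$ satisfies $b_L\le\omega^2$ and $96\lambda\omega^3\le\delta$. Then for all $t\ge2$,*

$$
\|g_t\|^2\le30\,\big(1-\tfrac15r(b_\mu)\big)^{t-2}\big(\|g_1\|^2+\langle p_0,Bp_0\rangle\big).
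$$

*Proof.* Let $E_t=V_t-2\lambda M_{t-1}$ for $t\ge2$. Lemma 2 gives

$$
|E_t-V_t|\le4\lambda\omega^2V_t\le V_t/24 .
$$

Since $1-\sigma_t\le\lambda(1-c_t)$, inequality (5) and Lemma 2 yield

$$
E_{t+1}\le E_t-\sum_i\big(\tfrac12r(b_i)-24\lambda\omega b_i\big)q_{t,i}.
$$

Because $b_i\le\omega^2$ and $\delta\le\omega$, we have $24\lambda\omega b_i\le\delta b_i/(4\omega^2)\le r(b_i)/4$. Hence

$$
E_{t+1}\le E_t-\tfrac14r(b_\mu)V_t\le\big(1-\tfrac15r(b_\mu)\big)E_t .
$$

For the first step, (5) and (6) give $V_2\le V_1+2\|g_1\|\|w_1\|\le9V_1$. The bounds of Lemma 1 finish the proof, since $2\cdot\frac{25}{23}\cdot9\cdot\frac32<30$. $\square$

**Remark 1 (Non-scalar denominators).** About the controller, the proof uses only $0<\sigma_t\le1$ and $1-\sigma_t\le\lambda(1-c_t)$. For a frozen denominator $H\succ0$, apply it to the vectors $H^{-1/2}g_t$, with cosines $\hat c_t$. The Dunkl–Williams inequality $\|x/\|x\|-y/\|y\|\|\le2\|x-y\|/(\|x\|+\|y\|)$ gives $1-c_t\le\operatorname{cond}(H)(1-\hat c_t)$. So the theorem holds in these coordinates, for the Hessian $H^{-1/2}AH^{-1/2}$, provided $96\operatorname{cond}(H)\lambda\omega^3\le\delta$.

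## 4 Resonance and Matching Lower Bounds

**Scope of the construction.** We use three planes oscillating at frequencies in the ratio $1:2:3$. We first find a waveform whose own cosine signal feeds energy into all three planes at once. A fixed-point argument then turns this first-order averaging calculation into an exact trajectory of (1).

### A Waveform That Amplifies Itself

Let $\Omega=\operatorname{diag}(1,1,2,2,3,3)$, and let $\operatorname{av}$ denote the mean over $s\in[0,2\pi]$. For $z=(z_1,z_2,z_3)\in(\mathbb C^2)^3$, put $G(s)=\operatorname{Re}(e^{is\Omega}z)$. When $G$ has no zeros, define

$$
K(s)=\frac12\Big\|\Big(\frac{G}{\|G\|}\Big)'(s)\Big\|^2,\qquad
F=-\operatorname{av}\big[K\,e^{-is\Omega}G'\big],\qquad
\Gamma_j=\frac{\operatorname{Re}(z_j^*F_j)}{\|z_j\|^2}.
$$

The subscript $j$ selects the $j$-th plane. The number $\Gamma_j$ will be the scaled growth rate of that plane.

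**Lemma 3 (Simultaneous gain).** *There are $\rho>0$ and a continuous map $\xi\mapsto z(\xi)$ on $[1,4]^3$ with the following properties. The curve $G$ satisfies $\|G\|\ge1/2$, the real and imaginary parts of each $z_j$ are linearly independent, and*

$$
|\Gamma_j-\rho\,\xi_j|\le\rho/2\qquad(j=1,2,3).
$$

*Proof.* The map $x\mapsto S=2x/(3(1+|x|^2))$ is a homeomorphism of the complex disc $|x|<1$ onto $|S|<1/3$. The vector $(1+x,\ i(1-x))/\sqrt{3(1+|x|^2)}$ therefore lets us choose $z_j$, continuously in a prescribed $S_j$ with $|S_j|<1/3$, so that

$$
\|z_j\|^2=2/3,\qquad z_j^\top z_j=2S_j .
$$

Its real and imaginary parts are independent because $|z_j^\top z_j|<\|z_j\|^2$.

Put $\psi_j(s)=\operatorname{Re}(S_je^{2ijs})$ and $\psi=\psi_1+\psi_2+\psi_3$. Then

$$
\|G_j\|^2=\tfrac13+\psi_j,\qquad \|G_j'\|^2=j^2\big(\tfrac13-\psi_j\big).
$$

With $R=\|G\|^2=1+\psi$, it follows that $\|G'\|^2=\frac{14}3+\frac14R''$, and

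$$
2K=\frac{\|G'\|^2}{R}-\frac{(R')^2}{4R^2}=\frac{14}{3R}+\frac14(\log R)'' .
$$

Also $\operatorname{Re}(z_j^*F_j)=-\operatorname{av}[K\langle G_j,G_j'\rangle]=-\frac12\operatorname{av}[K\psi_j']$. Integrating by parts twice gives

$$
\tfrac83\,\Gamma_j=\operatorname{av}\Big[\Big(j^2\log R-\frac{14}{3R}\Big)\psi_j'\Big].
$$

Expand in $\psi$, using $\operatorname{av}[\psi_j']=\operatorname{av}[\psi\psi_j']=0$:

$$
\tfrac83\,\Gamma_j=-\Big(\frac{14}3+\frac{j^2}2\Big)\operatorname{av}[\psi^2\psi_j']+\Big(\frac{14}3+\frac{j^2}3\Big)\operatorname{av}[\psi^3\psi_j']+O\big(\max_k|S_k|^5\big). \tag{7}
$$

Each of the two averages sums to zero over $j$, so neither term alone can be positive for all three planes. We give the two terms the same size by making the middle harmonic small. For small $a>0$ and real $X,Y,Z$ with $Z\neq0$, take

$$
\psi_1=a\cos2s,\qquad \psi_2=a^2\Big(\frac XZ\cos4s+Y\sin4s\Big),\qquad \psi_3=aZ\sin6s .
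$$

Keeping the products with nonzero mean, we find

$$
\begin{aligned}
\operatorname{av}[\psi^2\psi_1']&=\operatorname{av}[2(\psi_1+\psi_3)\psi_2\psi_1']=-a^4(X+Y),\\
\operatorname{av}[\psi^2\psi_2']&=\operatorname{av}[(\psi_1^2+2\psi_1\psi_3)\psi_2']=a^4(Y-2X),\\
\operatorname{av}[\psi^2\psi_3']&=\operatorname{av}[2\psi_1\psi_2\psi_3']=3a^4X .
\end{aligned}
$$

In $\operatorname{av}[\psi^3\psi_j']$, every term containing $\psi_2$ or $\psi_2'$ is $O(a^5)$. For $j=3$, the remaining terms give $\operatorname{av}[\psi_1^3\psi_3']=\frac34a^4Z$. For $j=1$ they give the negative of this, since $(\psi_1+\psi_3)^3(\psi_1+\psi_3)'$ has mean zero. Thus (7) reads $\frac83\Gamma_j=a^4\xi_j+O(a^5)$, where

$$
\xi_1=\tfrac{31}6(X+Y)-\tfrac{15}4Z,\qquad
\xi_2=\tfrac{20}3(2X-Y),\qquad
\xi_3=-\tfrac{55}2X+\tfrac{23}4Z .
$$

These equations imply

$$
\tfrac6{31}\xi_1+\tfrac3{20}\xi_2+\tfrac6{55}\xi_3=-\tfrac{168}{1705}Z .
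$$

Hence $\xi$ determines $Z$, then $X$, then $Y$, and the linear map $(X,Y,Z)\mapsto\xi$ is invertible. For $\xi\in[1,4]^3$, the three coefficients are bounded and $Z$ is bounded away from zero. The error terms are therefore uniform. Fix $a$ small enough and put $\rho=\frac38a^4$. $\square$

### From the Waveform to an Exact Trajectory

Set $\alpha=(2\pi)^3\rho$, an absolute constant.

**Proposition 1 (Resonant trajectory).** *For every $\Lambda>0$ there is $n_0$ such that the following holds. Let $n\ge n_0$ be an integer, $0<\lambda\le\Lambda$, $k\in[2,3]$, and $0<\delta\le5\alpha\lambda n^{-3}$. There are a symmetric $6\times6$ matrix $B$ with spectrum in $[n^{-2},400n^{-2}]$ and a trajectory of frozen AdamX with nonzero gradients such that*

$$
(g_{t+n},p_{t+n})=\beta^{n/2}\big(1+k\alpha\lambda n^{-2}\big)\,(g_t,p_t)\qquad(t\ge0). \tag{8}
$$

*Proof.* Put $h=2\pi/n$, so that $\delta=O(h^3)$. All implied constants depend only on $\Lambda$.

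*Step 1: coordinates.* Let $z=z(\xi)$ be as in Lemma 3. Every $W\in(\mathbb C^2)^3$ has a unique representation

$$
W_j=\ell_jz_j+i\Sigma_jz_j,
$$

with $\ell_j$ real and $\Sigma_j$ a real symmetric $2\times2$ matrix. Indeed, such a representation forces $\ell_j=\operatorname{Re}(z_j^*W_j)/\|z_j\|^2$. If $W_j=0$, then $\ell_j=0$ and $\Sigma_j$ annihilates both $\operatorname{Re}z_j$ and $\operatorname{Im}z_j$, so $\Sigma_j=0$. This proves uniqueness, and existence follows because both spaces have real dimension four.

Write $\ell(W)\in\mathbb R^3$ for the scalars and $\Sigma(W)$ for the block-diagonal matrix. These maps are real-linear in $W$ and continuous in $\xi$, and $\ell(F)=\Gamma$.

*Step 2: a linear problem.* Let $\mathcal C$ be the compact convex set of triples $(\xi,\Delta,\nu)$ in which

- $\xi\in[1,4]^3$;
- $\Delta$ is real, symmetric and block-diagonal, with $\|\Delta\|\le1+\max_\xi\|\Sigma(F)\|$;
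- $(\nu_t)$ is an $n$-periodic real sequence with $|\nu_t|\le\sqrt h$.

For such a triple, prescribe

$$
\sigma_t=1-\lambda h^2\big(K(ht)+\nu_t\big),\qquad
B=(1+\beta)I-2\sqrt\beta\cos(h\Omega)+2\sqrt\beta\,\lambda h^4\,\Omega\Delta .
$$

The matrices $\Omega$ and $\Delta$ commute, so $B$ is symmetric. Moreover $B=h^2\Omega^2+O(h^4)$, which gives the stated spectral bounds for large $n$.

With $p_t=\beta^{t/2}y_t$, equation (3) for these prescribed $\sigma_t$ becomes

$$
y_{t+1}-2\cos(h\Omega)\,y_t+y_{t-1}=\varphi_t,\qquad
\varphi_t=\big((1-\sigma_t)\beta^{-1/2}B-2\lambda h^4\Omega\Delta\big)y_t . \tag{9}
$$

Since $\sin(h\Omega)$ is invertible, the pair $(y_{t-1},y_t)$ corresponds to a unique amplitude $\zeta_t\in\mathbb C^6$ through

$$
y_{t'}=(h\Omega)^{-1}\operatorname{Im}\big(e^{it'h\Omega}\zeta_t\big),\qquad t'\in\{t-1,t\}.
$$

Solve (9) for $t\ge0$ from $\zeta_0=z$. Comparing the two representations of $y_t$ shows that $e^{ith\Omega}(\zeta_{t+1}-\zeta_t)$ is real. Equation (9) then gives

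$$
\begin{aligned}
\zeta_{t+1}-\zeta_t&=h\Omega\,\sin(h\Omega)^{-1}e^{-ith\Omega}\varphi_t\\
&=\lambda h^3e^{-ith\Omega}\big((K(ht)+\nu_t)\Omega-2\Delta\big)\operatorname{Im}\big(e^{ith\Omega}\zeta_t\big)+O(\lambda h^5\|\zeta_t\|).
\end{aligned}
$$

In particular $\|\zeta_{t+1}-\zeta_t\|=O(h^3\|\zeta_t\|)$, so $\zeta_t=z+O(h^2)$ for $0\le t\le n$. Sum over $0\le t<n$ and replace the Riemann sum by its integral. Using $G'=-\Omega\operatorname{Im}(e^{is\Omega}z)$ and $\operatorname{av}[e^{-is\Omega}\operatorname{Im}(e^{is\Omega}z)]=z/(2i)$, we obtain

$$
W:=\frac{\zeta_n-z}{2\pi\lambda h^2}=F+i\Delta z+O(\sqrt h). \tag{10}
$$

*Step 3: the cosines of this solution.* Define $g_t=p_t-\beta p_{t-1}$. For $0\le t\le n$,

$$
\beta^{-t/2}g_t=y_t-\sqrt\beta\,y_{t-1}=G(ht)+O(h),
$$

$$
\beta^{-t/2}(g_{t+1}-g_t)=-\sigma_tBy_t=hG'(ht)+O(h^2).
$$

Since $\|G\|\ge1/2$, these gradients are nonzero. Taylor expansion of $x\mapsto x/\|x\|$ gives

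$$
u_{t+1}-u_t=h\,(G/\|G\|)'(ht)+O(h^2).
$$

Hence $1-c_t=\frac12\|u_t-u_{t-1}\|^2=h^2K(ht)+O(h^3)$ for $1\le t\le n$, and

$$
\nu_t^+:=\frac{1-e^{-\lambda(1-c_t)}}{\lambda h^2}-K(ht)=O(h). \tag{11}
$$

*Step 4: a fixed point.* Extend $\nu^+$ periodically and consider the continuous map

$$
(\xi,\Delta,\nu)\longmapsto\big(\xi+k\mathbf 1-\ell(W)/\rho,\ \ \Delta-\Sigma(W),\ \ \nu^+\big).
$$

By (10) and Lemma 3, each coordinate of the first component is within $\frac12+O(\sqrt h)$ of $k$. The second component is $-\Sigma(F)+O(\sqrt h)$, and the third is $O(h)$ by (11). For large $n$, the map therefore sends $\mathcal C$ into itself. Brouwer's theorem provides a fixed point.

At the fixed point, $W=k\rho z$, so $\zeta_n=(1+k\alpha\lambda n^{-2})\zeta_0$. Equation (9) is linear with $n$-periodic coefficients, and $e^{inh\Omega}=I$. This proves (8), and so $c_t$ is $n$-periodic for $t\ge1$. The equation $\nu=\nu^+$ now says that $\sigma_t=e^{-\lambda(1-c_t)}$ for every $t\ge1$. The prescribed multipliers are thus exactly those chosen by the controller. $\square$

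### Sharp Threshold and Complexity

**Theorem 2 (The $\kappa^{3/4}$ law).** *For every $\Lambda>0$ there are positive constants $c,C,\delta_0,\kappa_0$ such that the following hold for all $\lambda\in[0,\Lambda]$ and $\kappa\ge\kappa_0$. Negative powers of $\lambda=0$ are read as $+\infty$.*

*(a) Let $\tau=\min\{\delta^{-1},\lambda^{-2/3}\delta^{-1/3}\}$. Every stable tuning satisfies $\eta L\le C\tau$. Every tuning with $\delta\le\delta_0$ and $\eta L\le c\tau$ is stable.*

*(b) The optimal rate satisfies*

$$
c\,\min\{\kappa^{-1/2},\lambda^{-1/2}\kappa^{-3/4}\}\ \le\ 1-\varrho^\star\ \le\ C\,\min\{\kappa^{-1/2},\lambda^{-1/2}\kappa^{-3/4}\}.
$$

*Proof.* *Sufficiency in (a).* Take $\delta_0=\min\{1/4,(96\Lambda)^{-1/2}\}$ and $\omega=\min\{1,(\delta/(96\lambda))^{1/3}\}$. Then $\omega\ge\delta$. If $c\le e^{-\Lambda}96^{-2/3}$, then $b_L\le\omega^2$, and Theorem 1 applies.

*Necessity in (a).* Let the tuning be stable, and put $\bar b=5e^{2\Lambda}$. Suppose first that $b_L\ge\bar b$. Take $d=1$, $A=L$, $p_0=0$ and $g_1\ne0$. Since $\sigma_tb_L\ge5$, equation (3) gives inductively

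$$
|p_{t+1}|\ge3|p_t|-|p_{t-1}|\ge2|p_t| .
$$

Then $|g_{t+1}|\ge|p_t|\to\infty$, a contradiction. Hence $b_L<\bar b$.

Increase $n_0$ so that $\alpha\Lambda n_0^{-2}\le1$. Set

$$
C_0=\max\{20,n_0\sqrt{\bar b}\},\qquad \kappa_0=4C_0^2,\qquad n=\lceil C_0/\sqrt{b_L}\rceil .
$$

Then $n_0\le n\le2C_0/\sqrt{b_L}$ and $[n^{-2},400n^{-2}]\subseteq[b_\mu,b_L]$. Suppose $\delta\le\alpha\lambda n^{-3}$, and put $x=\alpha\lambda n^{-2}\in(0,1]$. Proposition 1 with $k=2$ gives an admissible quadratic and a trajectory that is multiplied every $n$ steps by

$$
\beta^{n/2}(1+2x)\ge(1-x/2)(1+2x)>1 .
$$

This contradicts stability. Therefore $\delta>\alpha\lambda n^{-3}\ge\alpha\lambda b_L^{3/2}/(2C_0)^3$. Combining the two restrictions gives

$$
b_L\le C_1\min\{1,(\delta/\lambda)^{2/3}\}=C_1\delta\tau, \tag{12}
$$

with $C_1$ depending only on $\Lambda$. This proves (a).

*The first inequality in (b).* Choose

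$$
\delta=\min\{\kappa^{-1/2},(96\lambda)^{-1/2}\kappa^{-3/4}\},\qquad \eta=e^{-\lambda}\delta/\mu .
$$

Then $b_\mu=\delta^2$, and Theorem 1 applies with $\omega=\sqrt\kappa\,\delta$. It gives $\varrho(\eta,\beta)\le1-\delta/10$.

*The second inequality in (b).* An unstable tuning has $\varrho\ge1$, so consider a stable one. Take $A=\mu I$ on $\mathbb R^2\cong\mathbb C$, and write $b=b_\mu<\bar b/\kappa_0<1$. We exhibit a slow trajectory.

If $b\le(1-\sqrt\beta)^2$, let $x$ be the larger root of $x^2-(1+\beta-b)x+\beta$. It satisfies $\sqrt\beta\le x<1$ and $x>\beta$. The sequence $p_t=x^t$ has positive gradients, so it solves (3) with $c_t=\sigma_t=1$. Its rate satisfies

$$
1-x=\frac b{1-\beta/x}\le\frac b{1-\sqrt\beta}.
$$

If $b>(1-\sqrt\beta)^2$, the intermediate value theorem gives $\phi\in(0,\pi)$ with

$$
1+\beta-2\sqrt\beta\cos\phi=b\,e^{-\lambda(1-\cos\phi)} .
$$

The spiral $p_t=(\sqrt\beta e^{i\phi})^t$ has $c_t=\cos\phi$, solves (3), and has rate $\sqrt\beta$.

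Since $\delta/2\le1-\sqrt\beta\le\delta$, both cases give

$$
1-\varrho(\eta,\beta)\le\min\Big\{\delta,\frac{2b_L}{\kappa\delta}\Big\}.
$$

By (12), the geometric mean of the two entries is at most $(2C_1/\kappa)^{1/2}$. Their geometric mean with weights $1/4$ and $3/4$ is at most $(2C_1)^{3/4}\lambda^{-1/2}\kappa^{-3/4}$. Both means bound the minimum, which proves (b). $\square$

**Remark 2 (Size of the alignment parameter).** Every fixed $\lambda>0$ changes the exponent from $1/2$ to $3/4$. Within $[0,\Lambda]$, the order $\sqrt\kappa$ is retained exactly when $\lambda=O(\kappa^{-1/2})$.

### The Variance Envelope and the Full AdamX Algorithm

The full update is $\theta_{t+1}=\theta_t-\eta\gamma_t\hat m_t/(\sqrt{\tilde v_t}+\epsilon)$, where $\hat m_t=m_t/(1-\beta^t)$ and the denominator of the cosine has a positive floor. An exponentially growing gradient would eventually raise the envelope. A resonance that exactly balances the damping need not raise it.

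**Corollary 1 (Non-convergence of the full algorithm).** *Fix $\lambda>0$, $\eta$, $\beta_2$, $\epsilon$ and the cosine floor. For every $\beta$ sufficiently close to $1$, there are a strongly convex quadratic on $\mathbb R^6$, a time $t_0$, and an optimizer state at that time with the following properties.*

1. *AdamX, with one parameter group, approaches a periodic orbit on which the gradient never vanishes.*
2. *AMSGrad, obtained by setting $\lambda=0$, converges to the minimizer from the same state.*
3. *In both runs the envelope stays equal to a constant $\bar v\mathbf 1$, and $\eta\|A\|/(\sqrt{\bar v}+\epsilon)=O(\delta^{-1/3})$.*

*Proof.* Take $n=\lfloor(5\alpha\lambda/\delta)^{1/3}\rfloor$ and $k=n^2(\beta^{-n/2}-1)/(\alpha\lambda)$. As $\delta\to0$, we have $n\to\infty$, $n\delta\to0$ and $k\to5/2$. Proposition 1 then gives an exactly $n$-periodic trajectory with $\|B\|=O(\delta^{2/3})$. Rescale it so that the cosine floor is inactive in a neighborhood of it.

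Bias correction replaces $B$ in (2) by $B/(1-\beta^t)$. We handle this by the Lyapunov–Perron argument. Let $x_j$ be the deviation of $(g_t,p_{t-1},g_{t-1})$ from a chosen point of the cycle at time $t=t_0+jn$. Near the cycle,

$$
x_{j+1}=Jx_j+N(x_j,\beta^{t_0+jn}),
$$

where $J$ is a matrix and $N$ is smooth, with $N(0,0)=0$ and $\partial_xN(0,0)=0$.

Choose $\chi\in(\beta^n,1)$ that is not the modulus of an eigenvalue of $J$. On sequences with norm $\sup_{j\ge0}\chi^{-j}\|x_j\|$, the operator $(x_j)\mapsto(x_{j+1}-Jx_j)$ has a bounded right inverse. It is given by summing forward on the spectral subspace of $J$ inside radius $\chi$ and backward on the one outside. For large $t_0$, the nonlinear term has arbitrarily small Lipschitz constant on a small ball, and its value at the zero sequence has norm $O(\beta^{t_0})$. The contraction principle yields a solution with $x_j\to0$.

From the same state, the recursion for AMSGrad is (2) with $\sigma_tB$ replaced by $e^{-\lambda}B/(1-\beta^t)$. It is linear. Since $0\prec B\prec I$, its coefficient matrices converge to a matrix of spectral radius less than one, so its solution tends to zero.

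Both gradient sequences are bounded. Choose $\bar v$ above all their squared norms, set

$$
A=\frac{\sqrt{\bar v}+\epsilon}{\eta e^\lambda\delta}\,B,
$$

and start with $\hat v_{t_0-1}=\tilde v_{t_0-1}=\bar v\mathbf 1$. Each $\hat v_t$ is a convex combination of $\hat v_{t-1}$ and $g_t^2$, so the envelope never changes. The two sequences are therefore runs of the full algorithms. The last bound follows from $\|B\|=O(\delta^{2/3})$. $\square$

### Using Clipped Alignment Instead of the Raw Cosine

Along the resonant trajectory, every cosine is close to $1$. The instability thus comes from the controller's response to gradients that nearly agree. Removing that response restores acceleration.

**Proposition 2 (Acceleration with clipped alignment).** *In (1), use $\gamma_t=\exp(\lambda\min\{c_t,0\})$ with any $\lambda\ge0$. Every tuning with $\delta\le1/4$ and $\eta L\le\beta/\delta$ is stable. For $\kappa\ge4$, the choice $\delta=\frac12\kappa^{-1/2}$ and $\eta=\delta/\mu$ gives $\varrho(\eta,\beta)\le1-\frac18\kappa^{-1/2}$.*

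*Proof.* Now (2) holds with $B=\eta\delta A$ and $\sigma_t=\gamma_t$, and $\|B\|\le\beta$. If $t\ge2$ and $\sigma_t<1$, then $c_t\le0$, so

$$
\langle g_t,w_{t-1}\rangle=\langle g_t,g_t-g_{t-1}\rangle/\sigma_{t-1}\ge\|g_t\|^2 .
$$

Hence $\langle g_t,w_t\rangle\ge(\beta-\|B\|)\|g_t\|^2\ge0$. The last term of (5) is therefore never positive for $t\geq2$, and $V_{t+1}\le\big(1-\frac12r(\eta\delta\mu)\big)V_t$. For the stated tuning, $\|B\|\le1/4$ and $r(\eta\delta\mu)=\delta$, which gives the rate. $\square$

The same argument covers the original controller in dimension one when $\delta\le1/4$ and $b_L\le\beta$, because there too $\sigma_t<1$ implies $c_t\le0$. Scalar quadratics therefore cannot reveal the loss of acceleration.

## 5 Conclusions

With a frozen denominator, the AdamX cosine controller changes the optimal worst-case complexity of momentum on quadratics from $\sqrt\kappa$ to $\kappa^{3/4}$. A turning estimate limits the energy that the controller can inject, and a $1:2:3$ resonance attains that limit. The resonance persists in the full algorithm, and clipping the cosine at zero removes it from the frozen iteration.

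The lower bounds are asymptotic and their constants are not optimized, so they give no numerical threshold at $\beta=0.9$. Like the heavy-ball cycles of [8], they use a chosen state with nonzero momentum. We have not shown that the resonant trajectories are attracting or reachable from rest. The upper bound assumes one parameter group, and it remains open whether separate controllers for several groups make the exponent worse.

## References

1. Banman, K., Peet-Pare, L., Hegde, N., Fyshe, A., White, M.: Resonance in weight space: covariate shift can drive divergence of SGD with momentum. ICLR (2022)
2. Baydin, A.G., Cornish, R., Rubio, D.M., Schmidt, M., Wood, F.: Online learning rate adaptation with hypergradient descent. ICLR (2018)
3. Bock, S., Weiß, M.: Non-convergence and limit cycles in the Adam optimizer. ICANN (2019)
4. Caldas, F., Belo, R., Soares, C.: AdamX: cosine similarity meets gradient descent. arXiv:2609.11867 (2026)
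5. Chu, Y.-C., Gao, W., Ye, Y., Udell, M.: Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229 (2025)
6. Cohen, J.M., et al.: Adaptive gradient methods at the edge of stability. arXiv:2207.14484 (2022)
7. Fong, Y., Yang, H.: Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638 (2026)
8. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
9. Hernanz, M.: The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310 (2026)
10. Jiang, R., Kavis, A., Mokhtari, A.: Online learning-guided learning rate adaptation via gradient alignment. arXiv:2506.08419 (2025)
11. Morawetz, C.S.: Time decay for the nonlinear Klein–Gordon equation. Proc. Roy. Soc. A 306, 291–296 (1968)
12. Pasechnyuk-Vilensky, D., Takáč, M.: Two answers on heavy-ball dynamics. arXiv:2610.09912 (2026)
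13. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1–17 (1964)
14. Reddi, S.J., Kale, S., Kumar, S.: On the convergence of Adam and beyond. ICLR (2018)
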